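\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\eqd}{\stackrel{\mathcal{D}}{=}}
\newcommand{\wick}[1]{{:}#1{:}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{On recovering regressors from the limit law of LSE\\
for long-range dependent random fields on spheres}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Least squares estimators in regression models with long-range dependent errors on expanding spheres have Hermite-type limits. We ask which regressors produce the same limit law. The law is invariant under a weighted action of the M\"obius group, although the observed field has no such symmetry. For every even Hermite rank we prove that this is the only ambiguity in three cases: for the constant regressor, for every model containing an affine trend, and, on spheres of dimension at least two, for smooth models containing a full quadratic trend in covariates that embed the sphere. In particular, a weighted limit is distributed as a multiple of the unweighted one if and only if the weight is proportional to a specific power of a Poisson kernel. We also show that the limit law for an affine trend determines the observation surface.
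\end{abstract}

\noindent\textbf{AMS classification:} 60G60, 62J05, 62H11, 60F10.

\section{Introduction}

Regression on a sphere is a routine task in spatial statistics. For example, maps of the cosmic microwave background are fitted with a monopole, a dipole and foreground templates. When the least squares estimator (LSE) is asymptotically Gaussian, its limit law retains only a covariance matrix from the regressors. Under long-range dependence the limit can be non-Gaussian, and its quantiles must be computed model by model. It is therefore natural to ask which models share a limit law.

The statistical theory of isotropic random fields was developed in \cite{Yadr,IvLeo}, and the non-Gaussian limits go back to \cite{Dob,Taq}. Unweighted functionals on hypersurfaces were studied in \cite{surf}. Anh, Olenko and Vaskovych \cite{AOV} treated one regressor on a sphere in $\R^d$. For errors of Hermite rank $\kappa$ in a Gaussian field whose covariance decays with exponent $\alpha$, they showed that the normalised LSE converges to a multiple Wiener--It\^o integral. They remarked that, up to a constant factor, this limit does not depend on the weight function. The weighted and unweighted limits do have the same form, which is what their proofs use. Whether they have the same distribution was not investigated.

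We answer this question for all even $\kappa$. The two distributions agree up to scale exactly when the weight is
\begin{equation}\label{poisson}
h(x)=c\,\|x-b\|^{-(2d-2-\kappa\alpha)},\qquad c\ne0,\quad \|b\|<1 .
\end{equation}
These are the images of the constants under M\"obius transformations. With several regressors more is true. If a model contains a monopole and a dipole, then the joint limit law determines all its regressors, whatever they are, up to one M\"obius transformation. For $d\ge3$ the same holds for models that contain a quadratic trend in arbitrary smooth covariates embedding the sphere. Such models need not have any symmetry. For odd $\kappa\ge3$ we prove the invariance but not its converse.

The closest earlier results concern $\kappa=2$. There the limit is a Rosenblatt-type series whose coefficients are the eigenvalues of a Riesz operator, see \cite{VT,LRT,LP}. Our question is then an inverse spectral problem. The characterisation of the disc by spectral asymptotics and a sharp inequality \cite{Kac} is the model for our proof of (\ref{poisson}); see also \cite{Edw} for the Steklov problem. For $\kappa=2$ the required asymptotics are of the classical type found in \cite{BS}. For $\kappa\ge4$ no eigenvalue expansion is available. The heavy tail of a Wiener chaos is described in \cite{Bor,Led}, and its constant for weighted Hermite limits was recently studied in \cite{Mol}. We know of no earlier result on recovering regressors from a Hermite-type law.

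The proofs recover volumes from the light tail of the limit and angles from its heavy tail. Several of the ideas come from other areas. The conformal covariance of the Gaussian field with a Riesz covariance and of its Wick powers is well known in physics, see \cite{PRRZ}. For the light tail we adapt the conditioning inequality and the superadditivity argument for the pressure from \cite{GRS}. We combine them with a hierarchical field, in the spirit of \cite{Ben}, built from the piecewise polynomials of \cite{Alp}. A related link between small deviations and a free energy appears in \cite{BOW}. The passage from $L_p$ norms to distributions is the equimeasurability argument of \cite{Rud}.

Section~\ref{sec1} contains definitions and the published results that we use. The model and the theorems are in Section~\ref{sec2}, and the proofs are in Section~\ref{sec3}. Section~\ref{sec4} gives examples and Section~\ref{sec5} lists open problems.

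\section{Definitions}\label{sec1}

Throughout, $d\ge2$, $\kappa\in\mathbb N$, and
\[
n:=d-1,\qquad 0<\alpha<\frac n\kappa,\qquad \beta:=\frac{\kappa\alpha}2,\qquad p:=\frac n{n-\beta}\in(1,2).
\]
The unit sphere of $\R^d$ is denoted by $S$. A \emph{surface} $\Sigma\subset\R^d$ is either a compact connected $C^\infty$ hypersurface without boundary or the boundary of a convex polytope with non-empty interior. Its surface measure is $\sigma$. We identify $\R^n$ with $\R^n\times\{0\}$, write $|\cdot|$ for the Lebesgue measure of its subsets, and put $R_0(x,y):=\|x-y\|^{-\alpha}$. The constant $C$ may change from line to line.

Near a smooth point $x_0\in\Sigma$ we use Euclidean coordinates centred at $x_0$ in which $\Sigma$ is parametrised by the \emph{graph chart}
\[
\pi(u)=(u,\phi(u)),\qquad u\in\R^n,\qquad \phi(0)=0,\quad \nabla\phi(0)=0 .
\]

\begin{definition}
Let $\mu$ be a finite measure with bounded support in a Euclidean space. A \emph{covariance} is a symmetric kernel $R\in L_\kappa(\mu\otimes\mu)$ such that the form $R(f,g):=\iint R(x,y)f(x)g(y)\,\mu(\dd x)\mu(\dd y)$ is non-negative definite on bounded functions. We write $R\preceq R'$ if $R'-R$ is a covariance. We put $Rf(x):=\int R(x,y)f(y)\mu(\dd y)$, and $wRw$ denotes the kernel $w(x)R(x,y)w(y)$.
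\end{definition}

Let $\varphi(f)$ be the centred Gaussian family with covariance $R(f,g)$. Let $\varphi_k$ equal $\varphi(1_Q)/\mu(Q)$ on each dyadic cube $Q$ of side $2^{-k}$ with $\mu(Q)>0$. For a centred Gaussian variable $\zeta$ with variance $v$ put $\wick{\zeta^j}=v^{j/2}H_j(\zeta/\sqrt v)$, where $H_j$ is the Hermite polynomial.

\begin{definition}
For bounded $g$ and $0\le j\le\kappa$ the \emph{Wick integral} is the $L_2$ limit
\[
I_j^R(g\mu):=\lim_{k\to\infty}\int g\;\wick{\varphi_k^j}\;\dd\mu .
\]
\end{definition}

The limit exists. Indeed, the inner product of the $k$th and $l$th approximations is $j!\iint g(x)g(y)R_{k,l}^j$, where $R_{k,l}(x,y)=\E\varphi_k(x)\varphi_l(y)$ is a conditional expectation of $R$ and tends to $R$ in $L_\kappa$. The limit is the unique element of the $j$th chaos whose inner product with every $\wick{\varphi(f)^j}$ equals $j!\int g(Rf)^j\dd\mu$. This characterisation and the usual identities for Wick powers \cite{Jan} give the following properties.

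\begin{itemize}
\item[(W1)] $\E\,I_j^R(g\mu)^2=j!\iint g(x)g(y)R^j\,\dd\mu\,\dd\mu$. The mean square error of the $k$th approximation is at most $C\|R\|_\kappa^{j-1}\|R-R_{k,k}\|_\kappa$. Hence joint laws of Wick integrals depend continuously on $R\in L_\kappa$.
\item[(W2)] Joint laws depend only on $R$ and the measures $g\mu$, and are preserved by changes of variables. For bounded $w$ one can take $I_j^{wRw}(g\mu)=I_j^R(w^jg\mu)$.
\item[(W3)] If $R\preceq R'$, then $\E\exp\sum_jI_j^R(g_j\mu)\le\E\exp\sum_jI_j^{R'}(g_j\mu)$. This is Jensen's inequality: after an independent field with covariance $R'-R$ is added to $\varphi$, one has $I_j^R=\E(I_j^{R'}\mid\varphi)$.
\item[(W4)] Shifting the field by a bounded function $w$ turns $I_j^R(g\mu)$ into
\[
I_j^R(g\mu;w):=\sum_{i\le j}\binom ji I_i^R(gw^{j-i}\mu).
\]
Let $\zeta=\sum_iZ_iw_i$ be a finite sum with bounded $w_i$ and standard normal $Z_i$, independent of each other and of $\varphi$. Put $v=\sum_iw_i^2$ and $R'=R+\sum_iw_i\otimes w_i$. For the field $\varphi+\zeta$,
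\[
I_j^{R'}(g\mu;w)=\sum_{l\le j/2}\frac{j!}{l!\,(j-2l)!}\,I_{j-2l}^R\bigl(g(-v/2)^l\mu;\,w+\zeta\bigr).
\]
\end{itemize}

For a bounded function $h$ on a surface $\Sigma$ define
\[
X(h)=X_\Sigma(h):=I_\kappa^{R_0}(h\sigma).
\]
For vector-valued $h$ this is understood componentwise, with the same field in all components.

Let $\mathcal H$ be the completion of the real space $C_c^\infty(\R^d)$ in the norm $\|U\|_{\mathcal H}^2=c\int\|\lambda\|^{d-\alpha}|\widehat U(\lambda)|^2\dd\lambda$. The constant $c$ is chosen so that $\langle U,\|\cdot\|^{-\alpha}*\nu\rangle_{\mathcal H}=\int U\dd\nu$ for measures $\nu$ of finite energy. Elements of $\mathcal H$ belong locally to the Sobolev space $H^{(d-\alpha)/2}$. Since $\kappa\alpha<n$, the trace map from this space to $L_\kappa$ of a bounded smooth piece of hypersurface is compact.

Realise $\varphi(f)$ as the value of an isonormal process on $\mathcal H$ at $\|\cdot\|^{-\alpha}*(f\sigma)$. Then $X(h)$ is the multiple Wiener--It\^o integral of a symmetric tensor $T$ with $\langle T,U^{\otimes\kappa}\rangle=\int hU^\kappa\dd\sigma$. Put
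\begin{equation}\label{Mdef}
M(h):=\sup_{\|U\|_{\mathcal H}\le1}\int hU^\kappa\dd\sigma,\qquad\text{so that}\qquad
M(h)^2\le\|T\|^2=\iint\frac{h(x)h(y)}{\|x-y\|^{2\beta}}\,\dd\sigma\,\dd\sigma .
\end{equation}
The large deviation principle for a Wiener chaos has the following consequence.

\begin{lemma}[\cite{Bor,Led}]\label{borell}
It holds that $\lim_{x\to\infty}x^{-2/\kappa}\log P(X(h)>x)=-\frac12M(h)^{-2/\kappa}$, where the limit is $-\infty$ if $M(h)=0$.
\end{lemma}

\begin{rem}\label{sign}
Thus the law of $X(h)$ determines $M(h)$ and $M(-h)$. For even $\kappa$ and continuous $h$, the condition $M(-h)=0$ is equivalent to $h\ge0$. So the law determines whether $h$ is non-negative.
\end{rem}

We also need the sharp Hardy--Littlewood--Sobolev inequality and the Funk--Hecke formula.

\begin{lemma}[\cite{Lieb,FL}]\label{lieb}
The maximum of
\[
\|h\|_{L_p(S)}^{-2}\int_S\int_S h(x)h(y)\|x-y\|^{-2\beta}\sigma(\dd x)\sigma(\dd y)
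\]
over non-zero real $h\in L_p(S)$ is attained exactly at the functions {\rm(\ref{poisson})}. The integral operator with kernel $\|x-y\|^{-2\beta}$ acts on spherical harmonics of degree $\ell$ as multiplication by $C\,\Gamma(\ell+\beta)/\Gamma(\ell+n-\beta)$, where $C>0$.
\end{lemma}

\begin{definition}
A \emph{M\"obius transformation} of $S$ is the restriction $\gamma$ to $S$ of a M\"obius map of $\R^d\cup\{\infty\}$, of either orientation, that preserves the unit ball. Its conformal factor is $|\gamma'(x)|=(1-\|b\|^2)/\|x-b\|^2$, where $b=\gamma^{-1}(0)$ can be any point of the open ball. For a scalar or vector function $h$ on $S$ put
\[
\gamma^*h:=|\gamma'|^{\,n-\beta}\,h\circ\gamma .
\]
\end{definition}

\section{Model and results}\label{sec2}

A \emph{design} on $\Sigma$ is a continuous function $h=(h_0,\dots,h_m):\Sigma\to\R^{m+1}$, $m\ge0$. We observe
\[
\xi(x)=\sum_{j=0}^ma_jh_j(x/r)+G(\eta(x)),\qquad x\in r\Sigma .
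\]
Here $G=\sum_{j\ge\kappa}C_jH_j/j!$ is square integrable for the standard normal law and $C_\kappa\ne0$.

\begin{assumption}\label{ass1}
The field $\eta$ on $\R^d$ is measurable, mean-square continuous, centred and Gaussian, with $\E\eta(x)\eta(y)=B(\|x-y\|)$. Moreover, $B(0)=1$ and $B$ varies regularly at infinity with index $-\alpha$.
\end{assumption}

If the Gram matrix $\mathcal G=\int_\Sigma hh^\top\dd\sigma$ is invertible, the LSE is $\hat a_r=\mathcal G^{-1}\int_\Sigma\xi(rx)h(x)\sigma(\dd x)$. As in \cite{AOV}, we include $\mathcal G$ in the normalisation.

\begin{lemma}\label{limit}
Under Assumption~{\rm\ref{ass1}}, the vectors $\kappa!\,C_\kappa^{-1}B(r)^{-\kappa/2}\,\mathcal G(\hat a_r-a)$ converge in law to $X_\Sigma(h)$ as $r\to\infty$.
\end{lemma}

This is a routine extension of the limit theorem in \cite{AOV}, which covers $\Sigma=S$ and $m=0$. In that case $X(h)$ is the variable $X_\kappa$ of \cite{AOV} multiplied by a constant that depends only on $d$, $\kappa$ and $\alpha$.

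\begin{theorem}\label{th1}
For every $\kappa$, every design $h$ on $S$ and every M\"obius transformation $\gamma$, it holds that $X(\gamma^*h)\eqd X(h)$.
\end{theorem}

The converse needs quantities that can be read from the law. The first is the $L_p$ norm of a non-negative regressor.

\begin{theorem}\label{th2}
Let $\kappa$ be even. There is a constant $\Lambda=\Lambda(d,\kappa,\alpha)\in(0,\infty)$ such that, for every surface $\Sigma$ and every continuous $h\ge0$ on it,
\[
\lim_{t\to\infty}t^{-p}\log\E\,e^{-tX_\Sigma(h)}=\Lambda\int_\Sigma h^p\,\dd\sigma .
\]
\end{theorem}

For a design with $h_0\ge0$, let $\nu_h$ be the image of the measure $h_0^p\sigma$ under the map $(h_1,\dots,h_m)/h_0$.

\begin{theorem}\label{th3}
Let $\kappa$ be even. Let $h$ and $\tilde h$ be designs on surfaces $\Sigma$ and $\tilde\Sigma$ such that $h_0>0$ and $X_\Sigma(h)\eqd X_{\tilde\Sigma}(\tilde h)$. Then $|\tilde h_j|\le C\tilde h_0$ for all $j$ and $\nu_h=\nu_{\tilde h}$. In particular, if both designs are $(1,x_1,\dots,x_d)$, then $\Sigma=\tilde\Sigma$.
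\end{theorem}

The next theorem is the main result.

\begin{theorem}\label{th4}
Let $\kappa$ be even, and let $h$ and $\tilde h$ be designs on $S$ with $m+1$ components. Suppose that one of the following conditions holds.
\begin{itemize}
\item[{\rm(i)}] $m=0$ and $h\equiv1$.
\item[{\rm(ii)}] The linear span of the components of $h$ contains $1,x_1,\dots,x_d$.
\item[{\rm(iii)}] $d\ge3$, both designs are smooth, and the components of $\tilde h$ have no common zero. There are a smooth function $w>0$ and a smooth embedding $z:S\to\R^k$ such that the span of the components of $h$ contains all the functions $w$, $wz_i$ and $wz_iz_j$.
\end{itemize}
Then $X(\tilde h)\eqd X(h)$ if and only if $\tilde h=\gamma^*h$ for a M\"obius transformation $\gamma$.
\end{theorem}

Applying (i) to scalar multiples of a weight gives the characterisation (\ref{poisson}).

\begin{rem}
Without the factor $\mathcal G$, the limit of the LSE is $X(\mathcal G^{-1}h)$. Conditions (ii) and (iii) are unaffected by invertible linear changes of the components. So, under either of them, the limit laws of two estimators agree after some invertible linear transformation if and only if some $\gamma^*$ maps one regression space onto the other.
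\end{rem}

\section{Proofs of the results from Section~\ref{sec2}}\label{sec3}

\begin{proof}[Proof of Lemma~\ref{limit}]
We have $\mathcal G(\hat a_r-a)=\int_\Sigma G(\eta(rx))h(x)\sigma(\dd x)$. After normalisation, the term of order $\kappa$ in the expansion of $G$ gives $I^R_\kappa(h\sigma)$ with $R=B(r\|x-y\|)/B(r)$. Choose $\delta>0$ with $\kappa(\alpha+\delta)<n$. Potter's bounds \cite{bin} and $|B|\le1$ give $|R|\le C\|x-y\|^{-\alpha-\delta}$ on $\Sigma\times\Sigma$ for large $r$. Hence $R\to R_0$ in $L_\kappa$, and (W1) applies. The remaining terms have variance at most $C\iint|R|^\kappa|B(r\|x-y\|)|\,\dd\sigma\,\dd\sigma$, which tends to zero by dominated convergence.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th1}]
M\"obius maps satisfy $\|\gamma x-\gamma y\|^2=|\gamma'(x)||\gamma'(y)|\,\|x-y\|^2$. The substitution $x\mapsto\gamma x$ therefore turns $R_0$ into $wR_0w$ with $w=|\gamma'|^{-\alpha/2}$. It turns $h\sigma$ into $|\gamma'|^n(h\circ\gamma)\sigma$. Since $w^\kappa|\gamma'|^n=|\gamma'|^{n-\beta}$, the claim follows from (W2).
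\end{proof}

The same argument shows that dilating the surface and the weight by a factor $L$ multiplies $X$ by $L^{n-\beta}$ in law.

From now on $\kappa$ is even. The proof of Theorem~\ref{th2} uses three lemmas. The first compares a small piece of a surface with a flat one.

\begin{lemma}\label{flat}
Let $\pi$ be a graph chart and $\eps>0$. If $\delta$ is small enough, then on the ball $\{\|u\|\le\delta\}$ with Lebesgue measure
\[
(1+\eps)^{-1}R_0(u,u')\preceq R_0(\pi(u),\pi(u'))\preceq(1+\eps)R_0(u,u').
\]
\end{lemma}

\begin{proof}
After a dilation we must compare the unit ball of $\R^n$ with its image under the shear $\Phi(u,y)=(u,y+\phi_\delta(u))$ of $\R^d$. Here $\phi_\delta(u)$ is $\phi(\delta u)/\delta$ multiplied by a fixed cutoff function equal to one on the unit ball. All derivatives of $\phi_\delta$ tend to zero uniformly as $\delta\to0$.

For $b\in(0,1)$ put $\|\nu\|_{s,b}^2=\int(b^2+\|\lambda\|^2)^s|\widehat\nu(\lambda)|^2\dd\lambda$. For fixed $b$, composition with $\Phi^{\pm1}$ has norm $1+o(1)$ when $s=0$ and when $s=d$, by the chain rule. By interpolation and duality, the push-forward by $\Phi^{\pm1}$ has norm at most $1+o(1)$ when $s=(\alpha-d)/2$.

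The $R_0$-energy of a signed measure $\nu$ is a constant multiple of $e(\nu):=\int\|\lambda\|^{\alpha-d}|\widehat\nu|^2\dd\lambda$. Suppose that $\nu$ is supported in the ball of radius $2$. Testing it against exponentials multiplied by a cutoff function gives $\sup_{\|\lambda\|\le1}|\widehat\nu(\lambda)|^2\le Ce(\nu)$. Splitting the integrals at $\|\lambda\|=1$, we see that $\|\nu\|^2_{(\alpha-d)/2,b}/e(\nu)\to1$ as $b\to0$, uniformly in $\nu$. It remains to choose first $b$ and then $\delta$.
\end{proof}

\begin{lemma}\label{stab}
There is a constant $C$, depending only on $\Sigma$, $\kappa$ and $\alpha$, with the following property. Let $0\le h\le1$ be measurable, $R\preceq R_0$ and $L\ge1$. Let $g_\kappa=1$ and $|g_j|\le L^{\kappa-j}$ for $j<\kappa$. Then for all $t>0$
\begin{equation}\label{stab1}
\log\E\exp\Bigl(-t\sum_{j\le\kappa}I_j^R(g_jh\sigma)\Bigr)\le C(t^p+tL^\kappa).
\end{equation}
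If $h$ vanishes outside a closed set $A$, then
\begin{equation}\label{stab2}
\limsup_{t\to\infty}t^{-p}\log\E\,e^{-tX(h)}\le C\sigma(A).
\end{equation}
\end{lemma}

\begin{proof}
\emph{Step 1: a hierarchical covariance.} Let $Q_0=[0,1]^n$, let $\mathcal P$ be the space of polynomials on $\R^n$ of degree less than $n$, and put $s=(n-\alpha)/2$. Let $\Pi_k$ be the kernel of the orthogonal projection in $L_2(Q_0)$ onto the functions that belong to $\mathcal P$ on each dyadic cube of side $2^{-k}$. Put
\[
R^*:=\sum_{k\ge0}2^{-2ks}\Pi_k .
\]
The $k$th term is bounded by $C2^{k\alpha}$ and vanishes for $\|x-y\|>\sqrt n\,2^{-k}$. So $|R^*|\le CR_0$ pointwise, and $R^*$ is a covariance. We claim that $R_0\preceq CR^*$ on $Q_0$.

Take a non-zero radial $\rho\ge0$ in $C_c^\infty(\R^n)$ and let $\rho_\tau=\tau^n\rho(\tau\,\cdot)$. By homogeneity,
\[
R_0(f,f)=C\int_0^\infty\tau^{-2s}\|\rho_\tau*f\|_2^2\,\frac{\dd\tau}\tau .
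\]
Write $f=\sum_kf_k$ with $f_0=\Pi_0f$ and $f_k=(\Pi_k-\Pi_{k-1})f$. For $k\ge1$ the function $f_k$ is orthogonal to $\mathcal P$ on each dyadic cube of side $2^{1-k}$. Taylor's formula and Young's inequality give
\[
\tau^{-s}\|\rho_\tau*f_k\|_2\le C\,b(2^{-k}\tau)\,2^{-ks}\|f_k\|_2,\qquad b(\tau):=\tau^{-s}\min(1,\tau^n).
\]
Both $\sup_\tau\sum_kb(2^{-k}\tau)$ and $\int b(\tau)\dd\tau/\tau$ are finite. Also $R_0(f_0,f_0)\le C\|f_0\|_2^2$. By the Cauchy--Schwarz inequality, $R_0(f,f)\le C\sum_k2^{-2ks}\|f_k\|_2^2\le CR^*(f,f)$.

\emph{Step 2: a recursion.} For data $V=(h,g_0,\dots,g_\kappa)$ on $Q_0$ with $0\le h\le1$, $g_\kappa=1$ and bounded $g_j$, define
\[
V(w):=\sum_{j\le\kappa}I_j^{R^*}(g_jh\,\dd x;w),\quad w\in\mathcal P,\qquad
Y(V):=\sup_{w\in\mathcal P}\max(-V(w),0).
\]
The map $w\mapsto V(w)$ is a random polynomial on a finite-dimensional space.

Let $Q$ run over the $2^n$ dyadic cubes of side $1/2$, and let $\iota_Q:Q_0\to Q$ be the natural affine maps. On $Q$ the field with covariance $R^*$ equals $\zeta+2^{\alpha/2}\varphi_Q\circ\iota_Q^{-1}$. Here the $\varphi_Q$ are independent copies of that field, and $\zeta$ is an independent Gaussian element of $\mathcal P$ with variance $v(x)=\Pi_0(x,x)$. By (W2) and (W4),
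\[
V(w)=\vartheta\sum_QV_Q\bigl(2^{-\alpha/2}(w+\zeta)\circ\iota_Q\bigr),\qquad\vartheta:=2^{\beta-n}<1 .
\]
The polynomial $V_Q$ is built from $\varphi_Q$, the weight $h\circ\iota_Q$ and the deterministic coefficients
\[
g_{Q,i}=2^{-(\kappa-i)\alpha/2}\sum_{0\le l\le(\kappa-i)/2}\frac{(i+2l)!}{i!\,l!}\,\bigl((-v/2)^lg_{i+2l}\bigr)\circ\iota_Q .
\]
The arguments of the $V_Q$ lie in $\mathcal P$, so
\begin{equation}\label{rec}
Y(V)\le\vartheta\sum_QY(V_Q),\qquad\text{with independent summands.}
\end{equation}

There is a constant $K_0$ such that the bounds $|g_j|\le K^{\kappa-j}$ with $K\ge1$ imply $|g_{Q,j}|\le(2^{-\alpha/2}(K+K_0))^{\kappa-j}$. Fix $K_1\ge1$ with $2^{-\alpha/2}(K_1+K_0)\le K_1$. Let $\mathcal V_L$, $L>0$, be the class of data with $|g_j|\le(K_1+L)^{\kappa-j}$. Then $V\in\mathcal V_L$ implies $V_Q\in\mathcal V_{2^{-\alpha/2}L}\subset\mathcal V_L$.

\emph{Step 3: moments.} We show that $u_k:=\sup_{V\in\mathcal V_1}\E\,Y(V)^k/k!$ is finite for each $k$. If $h=0$ almost everywhere, then $Y(V)=0$. Otherwise $\|w\|_h=(\int w^\kappa h\,\dd x)^{1/\kappa}$ is a norm on $\mathcal P$. Choose an Auerbach basis $(e_i)$ for it. Thus $\|e_i\|_h=1$, and $w=\sum c_ie_i$ implies $|c_i|\le\|w\|_h$. In multi-index notation,
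\[
V(w)=\|w\|_h^\kappa+\sum_{|\ell|<\kappa}c^\ell\,\Xi_\ell ,
\]
where $\Xi_\ell$ is a fixed linear combination of the variables $I_i^{R^*}(g_je^\ell h\,\dd x)$ with $i+|\ell|=j\le\kappa$.

By (W1), the second moment of such a variable is at most $C\iint|e^\ell(x)e^\ell(y)||R^*|^i\,h(x)h(y)\,\dd x\,\dd y$. The measure $h(x)h(y)\,\dd x\,\dd y$ has mass at most one. The integrand is a product of at most $\kappa$ factors $|e_l\otimes e_l|$ or $|R^*|$, each with bounded $L_\kappa$ norm for this measure. By H\"older's inequality the second moments are bounded uniformly over $\mathcal V_1$. By hypercontractivity \cite{Jan}, so is every moment of the $\Xi_\ell$. Finally, $Y(V)\le(1+\sum_\ell|\Xi_\ell|)^\kappa$, which proves that $u_k<\infty$.

Expand the $k$th power of (\ref{rec}) and separate the $2^n$ pure powers. This gives
\[
u_k\le\vartheta^k\Bigl(2^nu_k+(k+1)^{2^n}\max\prod_Qu_{k_Q}\Bigr),
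\]
where the maximum is over $\sum_Qk_Q=k$ with all $k_Q<k$. Choose $k_0$ such that $\vartheta^k(2^n+(k+1)^{2^n})\le1$ for $k\ge k_0$. Choose $K_2$ such that $u_k\le K_2^k$ for $k<k_0$. By induction, $u_k\le K_2^k$ for all $k$. Hence
\begin{equation}\label{expm}
\log\E\,e^{\tau Y(V)}\le2K_2\tau,\qquad V\in\mathcal V_1,\quad0\le\tau\le1/(2K_2).
\end{equation}

\emph{Step 4: conclusion.} Let $V\in\mathcal V_L$ with $L\ge1$. Let $k\ge0$ be the least integer with $2^{k\alpha/2}\ge L$ and $t\vartheta^k\le1/(2K_2)$. Then $t2^{k\beta}\le C(t^p+tL^\kappa)$. Let $A_k$ be the union of the dyadic cubes of side $2^{-k}$ that meet $\{h>0\}$. Iterating (\ref{rec}) $k$ times and using (\ref{expm}), we get
\[
\log\E\,e^{-tV(0)}\le2^{kn}|A_k|\cdot2K_2t\vartheta^k\le C|A_k|(t^p+tL^\kappa).
\]
As $t\to\infty$ we have $k\to\infty$, and $\limsup|A_k|$ is at most the measure of any closed set containing $\{h>0\}$. This proves both claims for $R^*$ on $Q_0$.

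On $\Sigma$ we may assume that $R=R_0$, by (W3). Split $\Sigma$ into finitely many Borel pieces. Each piece is to lie either in a flat cube or in the image of a cube under a graph chart for which Lemma~\ref{flat} holds with $\eps=1$. H\"older's inequality reduces the claims to one piece, with $t$ multiplied by the number of pieces. Pull this piece back to $Q_0$. The measure $\sigma$ acquires a bounded density, and by Step~1 the covariance is $\preceq CR^*$ for some $C\ge1$. Since $I_j^{CR^*}=C^{j/2}I_j^{R^*}$, property (W3) reduces the claims to those already proved, with $t$ multiplied by a constant.
\end{proof}

We next remove the long-range part of the covariance. Take a radial $\rho\ge0$ in $C_c^\infty(\R^d)$, supported in the ball of radius $1/2$, and put
\[
R_N(x,y)=R_N(x-y):=\int_N^\infty(\rho*\rho)(\tau(x-y))\,\tau^{\alpha-1}\dd\tau,\qquad N\ge0 .
\]
We normalise $\rho$ so that $N=0$ gives the kernel $R_0$ defined earlier. For $N>0$ the kernel $R_N$ vanishes when $\|x-y\|\ge1/N$, and $R_0-R_N$ is a smooth covariance. Moreover, $\widehat R_N(\lambda)=N^{\alpha-d}\widehat R_1(\lambda/N)$. The function $\widehat R_1$ is continuous, positive and asymptotic to $C\|\lambda\|^{\alpha-d}$ at infinity.

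Let $0\le\chi\le1$ be a smooth function on $\R^d$ that is compactly supported or periodic. For each $\eps>0$ and all large $N$,
\begin{equation}\label{cut}
\chi R_N\chi\preceq(1+\eps)R_N\preceq(1+\eps)R_0\qquad\text{on all surfaces simultaneously.}
\end{equation}
To see this, write $\chi(x)=\int e^{i\langle\lambda,x\rangle}\nu(\dd\lambda)$, where $|\nu|$ has finite moments of all orders. Let $T_N$ be the Fourier multiplier with symbol $\psi_N=\widehat R_N^{1/2}$, so that $R_N(f,f)=\|T_N(f\sigma)\|_2^2$. On $L_2(\R^d)$,
\[
\|T_N\chi T_N^{-1}-\chi\|\le\int\sup_{\lambda'}\Bigl|\frac{\psi_N(\lambda'+\lambda)}{\psi_N(\lambda')}-1\Bigr|\,|\nu|(\dd\lambda).
\]
For $N\ge1$ the integrand is at most $C(1+\|\lambda\|)^d$. It tends to zero as $N\to\infty$, because $\log\widehat R_1$ is uniformly continuous. This proves (\ref{cut}).

For bounded measurable $h\ge0$ put
\[
F_N(h):=\log\E\exp\bigl(-I_\kappa^{R_N}(h\sigma)\bigr).
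\]
This functional is convex and vanishes at zero. By Jensen's inequality and (W3), $0\le F_N\le F_0$. In particular, $F_N(th)$ is non-decreasing in $t$. Let $\Lambda^+(h)$ and $\Lambda^-(h)$ be the upper and lower limits of $t^{-p}F_0(th)$ as $t\to\infty$. They are finite by Lemma~\ref{stab}, and they are homogeneous of degree $p$ in $h$.

\begin{lemma}\label{local}
The values $\Lambda^\pm(h)$ do not change if $F_0$ is replaced by $F_N$ with any fixed $N>0$.
\end{lemma}

\begin{proof}
We may assume that $h\le1$, and we work with the measure $\mu=h\sigma$. Fix $\delta\in(0,1)$. The norm $R_N(f,f)^{1/2}$ is equivalent to the norm of $f\mu$ in $H^{(\alpha-d)/2}(\R^d)$. The form $R_0-R_N$ has a smooth kernel, so it is bounded by $C\|f\mu\|^2_{H^{-d}}$. By Rellich's theorem it is compact with respect to the first norm.

Choose an $R_N$-orthonormal basis consisting of bounded functions, and split $f$ into a long initial segment of its expansion and the remainder. Compactness yields finitely many bounded $f_i$ such that
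\[
(R_0-R_N)(f,f)\le\delta R_N(f,f)+\sum_iR_N(f,f_i)^2 .
\]
Thus $R_0\preceq(1+\delta)R'$, where $R'=R_N+\sum_iw_i\otimes w_i$ and the functions $w_i=R_Nf_i$ are bounded. By (W3),
\[
F_0(th)\le\log\E\exp\bigl(-\tau I_\kappa^{R'}(\mu)\bigr),\qquad\tau:=(1+\delta)^{\kappa/2}t .
\]

Write $I_j=I_j^{R_N}$ and $f_Z=\sum_iZ_if_i$, where $Z$ is an independent standard normal vector. By (W4), $I_\kappa^{R'}(\mu)$ is obtained from $I_\kappa(\mu)+W$ by shifting the field by $R_Nf_Z$. Here $W=\sum_{j<\kappa}I_j(g_j\mu)$ has bounded deterministic coefficients. The Cameron--Martin formula gives
\[
\E\bigl(e^{-\tau I_\kappa^{R'}(\mu)}\mid Z\bigr)\le\E\bigl(e^{-\tau I_\kappa(\mu)-\tau W+I_1(f_Z\mu)}\mid Z\bigr).
\]
The last exponent is the convex combination
\[
\frac1{1+\delta}\bigl[-\tau I_\kappa(\mu)\bigr]+\frac\delta{1+\delta}\Bigl[-\tau\Bigl(I_\kappa(\mu)+\frac{1+\delta}\delta\bigl(W-\tau^{-1}I_1(f_Z\mu)\bigr)\Bigr)\Bigr].
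\]
The second bracket satisfies the hypotheses of (\ref{stab1}) with $L^{\kappa-1}=K(1+\|Z\|/\tau)$, where $K\ge1$ does not depend on $\tau$ or $Z$. Since $\kappa\ge2$, we have $\tau L^\kappa\le2K^2(\tau+\|Z\|^2/\tau)$. We apply H\"older's inequality and then integrate over $Z$. For large $t$ this gives
\[
F_0(th)\le F_N(\tau h)+C\delta\tau^p+O(\tau),
\]
with $C$ independent of $\delta$. Divide by $t^p$, and let first $t\to\infty$ and then $\delta\to0$. Together with $F_N\le F_0$, this proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th2}]
For bounded non-negative functions the following properties hold.
\begin{itemize}
\item[(a)] $\Lambda^\pm(g+h)^{1/p}\le\Lambda^\pm(g)^{1/p}+\Lambda^+(h)^{1/p}$.
\item[(b)] If finitely many $h_i$ have disjoint compact supports, then
\[
\sum_i\Lambda^-(h_i)\le\Lambda^\pm\Bigl(\sum_ih_i\Bigr)\le\sum_i\Lambda^+(h_i).
\]
\item[(c)] $\Lambda^\pm(\chi^\kappa h)\le\Lambda^\pm(h)$ for $\chi$ as in (\ref{cut}).
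\end{itemize}
Indeed, convexity gives $\Lambda^\pm(g+h)\le\theta^{1-p}\Lambda^\pm(g)+(1-\theta)^{1-p}\Lambda^+(h)$, and minimising over $\theta\in(0,1)$ yields (a). For large $N$ the variables $I_\kappa^{R_N}(h_i\sigma)$ are independent, so (b) follows from Lemma~\ref{local}. By (\ref{cut}), (W2) and (W3),
\begin{equation}\label{cut2}
F_N(t\chi^\kappa h)\le F_0\bigl((1+\eps)^{\kappa/2}th\bigr),
\end{equation}
which gives (c) by the same lemma.

We first treat the flat cube $Q_0$, which is a face of a polytope. Let $0\le\chi\le1$ be a smooth $\mathbb Z^n$-periodic function of the first $n$ coordinates. We require that it vanishes near the boundaries of the unit lattice cubes, and that on $Q_0$ it equals one outside a closed set of measure at most $\eps$. Choose $N$ so large that (\ref{cut}) holds and $1/N$ is smaller than the distance between the parts of the support of $\chi$ in different cubes. For $k\in\mathbb N$, apply (\ref{cut2}) to the indicator of $kQ_0$. By independence and dilation,
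\[
k^nF_N(t\chi^\kappa1_{Q_0})\le F_0(t_k1_{Q_0}),\qquad t_k:=(1+\eps)^{\kappa/2}k^{n-\beta}t .
\]
Here $t_k^p=(1+\eps)^{p\kappa/2}k^nt^p$ and $t_{k+1}/t_k\to1$. Since $F_0(t1_{Q_0})$ is monotone in $t$, letting $k\to\infty$ gives
\[
\Lambda^-(1_{Q_0})\ge(1+\eps)^{-p\kappa/2}\,t^{-p}F_N(t\chi^\kappa1_{Q_0})\qquad\text{for every }t>0 .
\]
The right-hand side is positive by the strict Jensen inequality. Letting $t\to\infty$ and using Lemma~\ref{local}, (a) and (\ref{stab2}), we obtain
\[
(1+\eps)^{\kappa/2}\Lambda^-(1_{Q_0})^{1/p}\ge\Lambda^+(\chi^\kappa1_{Q_0})^{1/p}\ge\Lambda^+(1_{Q_0})^{1/p}-(C\eps)^{1/p}.
\]
Hence $\Lambda^-(1_{Q_0})=\Lambda^+(1_{Q_0})=:\Lambda\in(0,\infty)$. By dilation, $\Lambda^\pm(1_Q)=\Lambda|Q|$ for every flat cube $Q$.

Now let $h\ge0$ be continuous on $\Sigma$. By Vitali's covering theorem there are finitely many disjoint closed patches $A_i=\pi_i(Q_i)$ that cover $\Sigma$ up to measure $\eps$. Here the $Q_i$ are cubes and the $\pi_i$ are graph charts. We take the patches so small that Lemma~\ref{flat} holds on $Q_i$, the Jacobian of $\pi_i$ is at most $1+\eps$, and $h$ oscillates by at most $\eps$ on $A_i$.

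Let $e_i\sigma$ be the image under $\pi_i$ of Lebesgue measure on $Q_i$. Then $(1+\eps)^{-1}1_{A_i}\le e_i\le1_{A_i}$. Lemma~\ref{flat} and (W3) give $\Lambda^\pm(e_i)=\Lambda\sigma(A_i)(1+O(\eps))$, uniformly in $i$. Put
\[
g_1:=\sum_i\Bigl(\min_{A_i}h\Bigr)e_i,\qquad g_2:=(1+\eps)\sum_i\Bigl(\max_{A_i}h\Bigr)e_i .
\]
By (b), the numbers $\Lambda^\pm(g_1)$ and $\Lambda^\pm(g_2)$ tend to $\Lambda\int h^p\dd\sigma$ as $\eps\to0$.

Choose $\chi\in C_c^\infty(\R^d)$ with $0\le\chi\le1$ that vanishes on $\Sigma\setminus\bigcup_iA_i$ and equals one on $\Sigma$ outside a closed set of measure at most $2\eps$. Each of $h-g_1$ and $g_2-\chi^\kappa h$ is a sum of two non-negative functions. The first is bounded by $C\eps$. The second is bounded by $C$ and supported in a closed set of measure at most $2\eps$. By (a), (c) and (\ref{stab2}),
\[
\Lambda^+(h)^{1/p}\le\Lambda^+(g_1)^{1/p}+C\eps^{1/p},\qquad
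\Lambda^-(h)^{1/p}\ge\Lambda^-(\chi^\kappa h)^{1/p}\ge\Lambda^-(g_2)^{1/p}-C\eps^{1/p}.
\]
Letting $\eps\to0$ finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th3}]
For $\theta\in\R^m$ close to zero, the function $h_0+\sum_j\theta_jh_j$ is positive. By Remark~\ref{sign}, $\tilde h_0+\sum_j\theta_j\tilde h_j\ge0$ for all such $\theta$. Hence $|\tilde h_j|\le C\tilde h_0$, and both $\nu_h$ and $\nu_{\tilde h}$ have compact support. Theorem~\ref{th2}, applied to these two combinations, gives
\[
\int(1+\langle\theta,y\rangle)^p\,\nu_h(\dd y)=\int(1+\langle\theta,y\rangle)^p\,\nu_{\tilde h}(\dd y)
\]
for all small $\theta$. Since $1<p<2$, no binomial coefficient $\binom pk$ vanishes. Comparing Taylor coefficients, we see that the two measures have the same moments, so they coincide. For the design $(1,x_1,\dots,x_d)$ the measure $\nu_h$ is $\sigma$ itself, and its support is $\Sigma$.
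\end{proof}

Theorem~\ref{th3} cannot distinguish designs that differ by a volume-preserving rearrangement. To exclude this possibility in case (iii), we use combinations of regressors that are positive only on a small cap. For a positive definite quadratic form $q$ on $\R^n$ put
\[
\omega(q):=\sup\Bigl\{\int_{\R^n}(1-q(u))\,U(u,0)^\kappa\,\dd u:\ U\in C_c^\infty(\R^d),\ \|U\|_{\mathcal H}\le1\Bigr\}.
\]
This number is positive and does not change when $q$ is composed with an orthogonal map. The dilation $U\mapsto\eps^{-\alpha/2}U(\cdot/\eps)$ is an isometry of $\mathcal H$, so
\begin{equation}\label{hom}
\omega(c^2q)=c^{\beta-n}\omega(q),\qquad c>0 .
\end{equation}
Since $1-q$ is at most the indicator of the ellipsoid $E_q:=\{q<1\}$, the bound in (\ref{Mdef}) gives
\begin{equation}\label{ell}
\omega(q)^2\le\int_{E_q}\int_{E_q}\|u-u'\|^{-2\beta}\dd u\,\dd u'<\infty .
\end{equation}

\begin{lemma}\label{cap}
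Let $w>0$ be continuous on $S$, and let $P\ge0$ be smooth and vanish only at $x_0$. Suppose that $P(\pi(u))=q(u)+O(\|u\|^3)$ in a graph chart at $x_0$, with $q$ positive definite. Then
\[
\lim_{\eps\to0}\eps^{\beta-n}M\bigl(w\,(1-\eps^{-2}P)\bigr)=w(x_0)\,\omega(q).
\]
\end{lemma}

\begin{proof}
We use coordinates centred at $x_0$. The lower bound follows by taking the test functions $\eps^{-\alpha/2}U(\cdot/\eps)$ with $U\in C_c^\infty(\R^d)$.

For the upper bound, take a sequence $\eps\to0$ that realises the upper limit. Choose $U_\eps$ with $\|U_\eps\|_{\mathcal H}\le1$ such that $\eps^{-\alpha/2}U_\eps(\cdot/\eps)$ attains the supremum in (\ref{Mdef}) up to $o(\eps^{n-\beta})$. Along a subsequence $U_\eps\to U$ weakly in $\mathcal H$, and $\|U\|_{\mathcal H}\le1$. The functions $\phi(\eps u)/\eps$ tend to zero locally uniformly with all their derivatives. Therefore $U_\eps(u,y+\phi(\eps u)/\eps)$ converges to $U(u,y)$ weakly in $H^{(d-\alpha)/2}$ on every ball. The traces on $\{y=0\}$ then converge in $L_\kappa$ on every ball.

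We have $P(x)\ge\|x-x_0\|^2/C$. So, for large fixed $L$ and small $\eps$, the weight is negative outside $\pi(\{\|u\|\le L\eps\})$. Dropping this part of the integral gives
\[
0\le\limsup_{\eps\to0}\eps^{\beta-n}M\bigl(w(1-\eps^{-2}P)\bigr)\le w(x_0)\int_{\|u\|\le L}(1-q(u))U(u,0)^\kappa\dd u .
\]
Letting $L\to\infty$ shows that $(1-q)U(\cdot,0)^\kappa$ is integrable and that the bound holds with the integral over $\R^n$.

It remains to show that this integral is at most $\omega(q)$. Let $\chi\in C_c^\infty(\R^d)$ equal one near the origin, with $0\le\chi\le1$. Multiplication by $\chi(\cdot/L)$ is bounded on $\mathcal H$, and by dilation its norm does not depend on $L$. By density of $C_c^\infty$, it follows that $\chi(\cdot/L)U\to U$ in $\mathcal H$. The corresponding integrals converge by dominated convergence. Finally, mollifying $\chi(\cdot/L)U$ changes its norm and its integral by arbitrarily little.
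\end{proof}

\begin{lemma}\label{angle}
Let $J$ be an $n\times n$ matrix with $|\det J|=1$. If $\omega(q\circ J)=\omega(q)$ for all positive definite $q$, then $J$ is orthogonal.
\end{lemma}

\begin{proof}
The matrices with these two properties form a group that contains the orthogonal group. By the singular value decomposition, this group contains the diagonal matrix $D$ of singular values of $J$, and hence all its powers. So for $q_k(u)=\|D^ku\|^2$ the positive number $\omega(q_k)$ does not depend on $k$.

Suppose that $D$ is not the identity. Then the ellipsoids $E_{q_k}$ have a fixed volume and lie in slabs whose widths tend to zero. In (\ref{ell}), the pairs with $\|u-u'\|>L$ contribute at most $CL^{-2\beta}$. For fixed $L$ the contribution of the other pairs tends to zero, because $\|u\|^{-2\beta}$ is locally integrable. Thus $\omega(q_k)\to0$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th4}]
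Sufficiency is Theorem~\ref{th1}. Suppose that $X(\tilde h)\eqd X(h)$. Appending the same linear combinations of components to both designs preserves this equality, and we do so freely.

(i) By Remark~\ref{sign}, $\tilde h\ge0$. By Theorem~\ref{th2}, the functions $\tilde h$ and $1$ have the same $L_p$ norm. The variances are equal, so by (W1) the two functions also give the same double integral in Lemma~\ref{lieb}. Since $1$ is a maximiser there, so is $\tilde h$. Hence $\tilde h=c\,\gamma^*1$ for some $\gamma$ and $c>0$. The map $\gamma^*$ preserves the $L_p$ norm, so $c=1$.

(ii) We may assume that $h=(1,x_1,\dots,x_d,h_{d+1},\dots,h_m)$. By (i) and Theorem~\ref{th1}, after a M\"obius transformation of $\tilde h$ we have $\tilde h_0=1$. Put $\Psi=(\tilde h_1,\dots,\tilde h_d)$. By Theorem~\ref{th3}, $\nu_{\tilde h}=\nu_h$. The support of $\nu_h$ is the graph of $(h_{d+1},\dots,h_m)$ over $S$. Hence $\Psi$ maps $S$ to $S$, it preserves $\sigma$, and $\tilde h=h\circ\Psi$.

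In particular, each component $\Psi_i$ has mean zero and the same $L_2$ norm as $x_i$. By equality of variances, the quadratic form with kernel $\|x-y\|^{-2\beta}$ takes the same value at $\Psi_i$ and at $x_i$. The eigenvalues in Lemma~\ref{lieb} decrease strictly in $\ell$, because $\beta<n/2$. Therefore $\Psi_i$ is a spherical harmonic of degree one. So $\Psi$ is a linear map that takes $S$ to $S$. It is orthogonal, and $\tilde h=\Psi^*h$.

(iii) We may assume that $h_0=w$ and $h_i=wz_i$ for $1\le i\le k$. The components of $\tilde h$ have no common zero, so Theorem~\ref{th3} gives $\tilde h_0>0$ and $\nu_{\tilde h}=\nu_h$. Comparing supports, we see that $\tilde h/\tilde h_0$ and $h/h_0$ have the same range. Since $z$ is an embedding, the map
\[
\Psi:=z^{-1}\circ\bigl((\tilde h_1,\dots,\tilde h_k)/\tilde h_0\bigr):S\to S
\]
is well defined and smooth, and $\tilde h/\tilde h_0=(h/h_0)\circ\Psi$. It takes the measure $\tilde h_0^p\sigma$ to $h_0^p\sigma$.

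It follows that $\sigma(A)\le C\sigma(\Psi(A))$ for compact sets $A$. So $\Psi$ has no critical points, since a cap of radius $\delta$ around such a point would have an image of measure $o(\delta^n)$. Thus $\Psi$ is a covering map. As $d\ge3$, the sphere is simply connected and $\Psi$ is a diffeomorphism. The change of variables formula now gives
\begin{equation}\label{vol}
\tilde h=|\det\dd\Psi|^{1/p}\;h\circ\Psi .
\end{equation}

Fix $y_0\in S$ and put $x_0=\Psi(y_0)$. In graph charts at these two points write $\dd\Psi(y_0)=cJ$ with $c>0$ and $|\det J|=1$. By (\ref{vol}), $\tilde h_0(y_0)=c^{n-\beta}h_0(x_0)$.

Let $q$ be any positive definite form on $\R^n$. Since $\dd z(x_0)$ is injective, there is a positive definite form $\bar q$ on $\R^k$ with $\bar q\circ\dd z(x_0)=q$. The function $P=\bar q(z-z(x_0))$ vanishes only at $x_0$. By hypothesis, $h_0(1-\eps^{-2}P)$ is a linear combination of the components of $h$. The same combination of the components of $\tilde h$ is $\tilde h_0(1-\eps^{-2}P\circ\Psi)$. By Remark~\ref{sign}, these two functions have the same value of $M$ for every $\eps$. Lemma~\ref{cap} and (\ref{hom}) yield
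\[
h_0(x_0)\,\omega(q)=\tilde h_0(y_0)\,\omega(c^2q\circ J)=h_0(x_0)\,\omega(q\circ J).
\]
By Lemma~\ref{angle}, $J$ is orthogonal.

Hence $\Psi$ is a conformal diffeomorphism of $S$. Such a map is a M\"obius transformation. For $n\ge3$ this is Liouville's theorem, and for $n=2$ it follows from the description of the automorphisms of the Riemann sphere. Now (\ref{vol}) reads $\tilde h=\Psi^*h$.
\end{proof}

\section{Examples}\label{sec4}

The simulations in \cite{AOV} use $d=3$, $\kappa=2$ and $\alpha=2/3$, so that $p=3/2$. By Theorem~\ref{th4}(i), the quantiles of the unweighted limit apply, after rescaling, exactly to the continuous weights $c\|x-b\|^{-8/3}$. As $\|b\|\to1$ these weights concentrate at one point of the sphere, while the shape of the limit law stays the same. The weight $1.2+0.2\sin(5\theta)\sin(5\phi)$ used in \cite{AOV} is not in this family, because it is non-constant and has several points of maximum. Its limit is therefore not distributed as any multiple of the unweighted one.

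The same simulations found similar rates of convergence on a sphere and on the surface of a cube. By Theorem~\ref{th2}, the unweighted limits on two surfaces of equal area also have the same logarithmic Laplace asymptotics. Nevertheless, by Theorem~\ref{th3}, the two surfaces give different limit laws once an affine trend is fitted.

Consider next a monopole, a dipole and finitely many continuous templates on $S$. The templates may change sign or vanish on open sets. For even $\kappa$, Theorem~\ref{th4}(ii) shows that two such models have the same joint limit law only if their templates coincide. Indeed, a M\"obius transformation with $\gamma^*1=1$ and $\gamma^*x_i=x_i$ for all $i$ is the identity. For $\kappa=1$ this fails, since the limit is Gaussian and imposes only finitely many constraints on the templates.

\section{Directions for future research}\label{sec5}

Theorem~\ref{th1} holds for all Hermite ranks, but the converse has been proved here only for even ones. For odd $\kappa$ the limit law is symmetric, so there is no light tail, and a negative weight no longer confines the extremal functions to a cap. We expect Theorem~\ref{th4} to remain true for odd $\kappa\ge3$.

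Our proof of case (iii) does not apply to circles, where every diffeomorphism is conformal. Further terms of the asymptotics in Lemma~\ref{cap} might detect the Schwarzian derivative of $\Psi$ and settle this case.

We do not know whether an arbitrary single regressor is determined by its limit law up to M\"obius transformations. We also do not know whether a weight on a non-spherical surface can reproduce the unweighted spherical law.

\end{document}
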